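# Limits of Uniform Semidefinite Approximations for Convex Envelopes

Claude

*Autonomous unpublished manuscript*

We exhibit a quadratic polynomial $f$ on a compact basic semi-algebraic set $\mathbf D\subset\mathbb R^{21}$ whose convex envelope $\widehat f$ takes values in $[0,1]$ and is at uniform distance at least $1/2$, on $\mathrm{co}(\mathbf D)$, from every semidefinite representable function. Thus no semidefinite program, of any size, does better than a constant. This envelope is discontinuous. We next give, for all large $n$, a quadratic problem in $\mathbb R^n$ whose envelope is continuous, but for which any fixed uniform error below $1/2$ requires semidefinite programs of size $2^{2^{\Omega(n)}}$. In contrast, for polynomials on convex domains with a bounded degree representation property, the Schmüdgen version of the moment relaxations converges uniformly at rate $O(r^{-2})$, without any continuity assumption.

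## 1. Introduction

Let $f$ be a polynomial, or a rational fraction with positive denominator, on a compact basic semi-algebraic set $\mathbf D\subset\mathbb R^n$. Let $\widehat f$ be its convex envelope on $\mathbf K:=\mathrm{co}(\mathbf D)$. Laraki and Lasserre [11] constructed convex functions $f_r\uparrow\widehat f$, each of which is the value function of a semidefinite program (SDP). They obtain uniform convergence on the compact sets on which $\widehat f$ is continuous, and leave open how large $r$ must be for a given error. Continuity is a real restriction, since Kruskal [10] showed that it may fail on the boundary of $\mathbf K$ even for quadratic $f$. Can this restriction be removed, perhaps with other SDPs? And when it holds, how large must the SDPs be?

Concerning exact representations, Scheiderer [20] proved that some convex semi-algebraic sets are not projections of spectrahedra; see also [4, 6]. This does not by itself obstruct approximation, because every continuous convex function on $\mathbf K$ is a uniform limit of polyhedral ones.

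Concerning approximations, size lower bounds for arbitrary SDPs were obtained by Lee, Raghavendra and Steurer [14], and recently in [7, 9, 18]. They are at most singly exponential in the dimension. For the moment hierarchy, the error in minimizing a fixed polynomial is $O(\log^4r/r^2)$ under the Archimedean assumption [2]. For polynomial $f$, this bounds $\widehat f(x)-f_r(x)$ at each point where $\widehat f$ has a subgradient, with a constant that depends on $x$.

**Contribution.** We answer both questions by examples that apply to *all* semidefinite representable (SDr) functions.

(a) There are $\mathbf D\subset\mathbb R^{21}$ and a quadratic $f$ with $0\le\widehat f\le1$ on $\mathbf K$, such that $\sup_{\mathbf K}|\phi-\widehat f|\ge1/2$ for **every** SDr function $\phi$. In particular $\sup_{\mathbf K}(\widehat f-f_r)\ge1$ for all $r$, whatever inequalities describe $\mathbf D$. The set $\mathbf K$ is itself a spectrahedron (Theorem 4.2).

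(b) For all large $n$, there are a quadratic $f$ and a set $\mathbf D\subset\mathbb R^n$, defined by $O(n)$ quadratic inequalities and satisfying the continuity condition of [11], for which any fixed uniform error below $1/2$ requires SDPs of **doubly exponential** size. Moreover, in one fixed dimension and with constraints of growing degree, error $\varepsilon$ can require size of order $\varepsilon^{-a}$ with $a$ arbitrarily large (Theorem 4.4 and Corollary 4.5).

(c) For continuous envelopes with quadratic data, bounded integer coefficients and $\mathbf D\subset[-1,1]^n$, size $2^{2^{O(n^4)}}$ suffices for any fixed error (Proposition 4.6). So no third exponential can be added in (b).

(d) Suppose that $\mathbf D$ is convex and that the affine functions nonnegative on $\mathbf D$ have Schmüdgen certificates of bounded degree. Then the Schmüdgen version of $f_r$ converges uniformly at rate $O(r^{-2})$ for every polynomial $f$, even if $\widehat f$ is discontinuous (Theorem 5.1).

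The proof starts from Scheiderer's idea [20], as presented by Fawzi [6], of testing an SDP lift against a polynomial that is not a sum of squares near a point where the lift is smooth. The spurious points found in this way are extremely close to the true convex hull. Our main observation is that a convex envelope can nevertheless separate them from it by its whole range of values.

For (b) we need smoothness with bounds polynomial in the size of the lift. Replacing a lift by a low-degree square after a random restriction or averaging is the strategy of [9, 14, 18] on the Boolean cube. Here we use the classical Fourier estimate for random projections (see [16]), a rescaling in the spirit of [5], and a Cholesky factorization. The gap is then amplified by Khachiyan's device of repeated squaring. We have not optimized the constants, which are very large in (b).

## 2. Notation, definitions and preliminary results

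Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with $\langle A,B\rangle=\mathrm{tr}(AB)$ and the Frobenius norm $\|\cdot\|$. The Euclidean norm of a vector is $|\cdot|$, and s.o.s. stands for sum of squares.

- A *shadow of size $m$* is a projection of the solution set of one $m\times m$ linear matrix inequality and finitely many affine equations. Several inequalities are merged into a block-diagonal one.
- A function is *SDr of size $m$* if it has the form $\phi(x)=\inf\{t:(x,t)\in\Gamma\}$ for a shadow $\Gamma$ of size $m$.
- For $f$ continuous on $\mathbf D$ and $x\in\mathbf K$, $\widehat f(x)$ is the minimum of $\sum\alpha_if(x_i)$ over the convex combinations $x=\sum\alpha_ix_i$ of points of $\mathbf D$. Equivalently, $\widehat f$ is the supremum of the affine minorants of $f$ on $\mathbf D$, so it is lower semicontinuous.
- $\mathbf D$ is *splitting-continuous* if $\widehat f$ is continuous on $\mathbf K$ for every continuous $f$; see [11, Lemma 2.5].

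Let $\mathbf D=\{x:g_1(x)\ge0,\dots,g_l(x)\ge0\}$ and let $f$ be a polynomial. Let $\mathcal T_r$ be the cone of sums $\sum_J\sigma_J\prod_{j\in J}g_j$ over $J\subset\{1,\dots,l\}$, with $\sigma_J$ s.o.s. and each term of degree at most $2r$. The Schmüdgen version of the relaxation of [11] is
$$f_r(x):=\inf\{L(f):\ L(1)=1,\ \ L(z_i)=x_i\ (1\le i\le n),\ \ L\ge0\text{ on }\mathcal T_r\},\tag{1}$$
where $L$ is a linear functional on the polynomials in $z$ of degree at most $2r$. The Putinar version keeps only the terms with $|J|\le1$. In both versions $f_r\le\widehat f$, and $f_r$ is SDr of size at most $2^l\binom{n+r}{n}$.

### 2.1. A positive polynomial whose s.o.s. bound is zero

The following polynomial is modelled on Parrilo's decomposition of a dehomogenized Motzkin form plus a constant [17]:
$$P_0(z):=z_1^2+(z_2^3-z_2)^2+(z_1^2-2z_2^2+1)^2,\qquad z\in\mathbb R^2.\tag{2}$$
It is coercive and has no real zero. Put $P:=P_0/\min P_0$, so that $P\ge1$.

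**Lemma 2.1.** *For every $\kappa>0$ there are finitely many points $z^i\in\mathbb R^2$ and weights $\lambda_i\in\mathbb R$ such that the functional $\Lambda(p):=\sum_i\lambda_ip(z^i)$ satisfies*
$$\Lambda(1)=1,\qquad\Lambda(P)\le\kappa,\qquad\Lambda(p^2)\ge0\ \text{ whenever }\deg p\le15.$$

**Proof.** We first show that $P-\kappa$ is not s.o.s. Give $z_1,z_2$ the weights $3,2$, so that $P-\kappa$ has weighted degree $12$. Leading forms of squares cannot cancel. Hence every polynomial $p$ whose square occurs in an s.o.s. decomposition has weighted degree at most $6$, and so has the form
$$p=p_0(z_1^2,z_2)+z_1(a+bz_2).$$
Let $Z$ take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Define a linear functional by
$$L(z_1^{2i+1}z_2^j)=0,\qquad L(z_1^{2i}z_2^j)=\mathbb E[(2Z^2-1)^iZ^j].$$
Then $L(p^2)=\mathbb E[p_0(2Z^2-1,Z)^2]+b^2/2\ge0$ for all such $p$, whereas $L(P-\kappa)=-\kappa$. This proves the claim.

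The cone of s.o.s. polynomials of degree at most $30$ is closed. So some functional $\Lambda$ is nonnegative on it and has $\Lambda(P)<\kappa\Lambda(1)$. Since $P$ is s.o.s., $\Lambda(1)>0$, and we may normalize. Finally, point evaluations span the dual of the space of polynomials of degree at most $30$. □

### 2.2. Rank-one matrices and witnesses

Let $v(\xi)=(\xi^\alpha)_{\alpha\in\mathcal A}\in\mathbb R^N$ be one of two vectors of monomials:

- **Case I:** $\xi\in\mathbb R^2$ and $v(\xi)=(1,\xi_1,\xi_1^2,\xi_2,\xi_2^2,\xi_2^3)$, so $N=6$.
- **Case II:** $\xi\in\mathbb R^{37}$ and $v(\xi)$ lists all monomials of degree at most $3$, so $N=\binom{40}{3}$.

Index the matrices of $\mathbb S^N$ by $\mathcal A$, and put
$$\mathbf S:=\{Y\succeq0:\mathrm{tr}\,Y=1\},\qquad\mathbf R:=\{Y:Y^2=Y,\ \mathrm{tr}\,Y=1\}=\{uu^T:|u|=1\}.$$
Then $\mathbf S=\mathrm{co}(\mathbf R)$. Let $\mathbf V\subset\mathbf R$ be the set of all matrices $v(\xi)v(\xi)^T/|v(\xi)|^2$. With $e_i$ the unit vectors, let $\mathcal H$ be the set of linear forms
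$$Y\mapsto\tfrac12\,(Y_{0,\alpha+e_i}-Y_{\alpha,e_i}),\qquad\alpha,\ \alpha+e_i\in\mathcal A,$$
and let $\theta(Y):=\max_{h\in\mathcal H}|h(Y)|$. Then $\theta\le1$ on $\mathbf S$ and $\theta=0$ on $\mathbf V$.

**Definition 2.2.** A matrix $G\in\mathbb S^N$ is a *witness* if $G\succeq0$ and $v(\xi)^TGv(\xi)\ge1$ for all $\xi$. We then write $\ell_G(Y):=Y_{00}-\langle G,Y\rangle$.

**Lemma 2.3.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for every witness $G$ and every $Y\in\mathbf R$,*
$$\ell_G(Y)\le\min\{1,\ \eta+C_\eta\|G\|\,\theta(Y)\}.$$
*In particular, $\ell_G(Y)\le0$ if $Y\in\mathbf R$ and $\theta(Y)=0$.*

**Proof.** Write $Y=uu^T$. Since $\ell_G(Y)\le u_0^2\le1$, we may assume $u_0^2>\eta$. Put $\tilde u:=u/u_0$ and $\xi_i:=\tilde u_{e_i}$. Then $|\tilde u|\le\eta^{-1/2}$ and
$$|\tilde u_{\alpha+e_i}-\xi_i\tilde u_\alpha|\le2\theta(Y)/\eta.$$
Induction on $|\alpha|$ gives $|\tilde u-v(\xi)|\le C\theta(Y)$, with $C$ depending only on $\eta$. Hence $\tilde u^TG\tilde u\ge1-C_\eta\|G\|\theta(Y)$. As $\ell_G(Y)=u_0^2(1-\tilde u^TG\tilde u)$, the bound follows. For the last assertion let $\eta\to0$. □

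## 3. Spurious points of SDP-relaxations

For every witness, $\ell_G\le0$ on $\mathrm{co}(\mathbf V)$ and $\ell_G\le1$ on $\mathbf S$. In this section we show that no shadow containing $\mathbf V$ improves on the second bound for all witnesses at once.

### 3.1. Two lemmas on matrix-valued functions

**Lemma 3.1.** *Let $(\lambda_i,z^i)$ be as in Lemma 2.1. There is $c>0$, depending only on these data, with the following property. Let $A:[-1,1]^2\to\mathbb S^m$ be of class $C^{16}$, with $A\succeq0$ and with all partial derivatives of order $0,\dots,16$ bounded in norm by $B\ge1$. If $0<\delta\le c/(Bm^{114})$, then there is $t_0$ such that $t_0$ and all $t_0+\delta z^i$ lie in $[-1,1]^2$, and*
$$\sum_i\lambda_iA(t_0+\delta z^i)+\delta^7I\succeq0.\tag{3}$$

**Proof.** Below, $C$ denotes constants that depend only on $(\lambda_i,z^i)$. Put $\rho:=\sqrt\delta\le1/2$. Add $CB\delta^8I$ to the Taylor polynomial of $A$ of degree $15$ at the origin. This gives a matrix polynomial $M$ with
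$$M\succ0,\qquad\|M-A\|\le CBm\,\delta^8\qquad\text{on }[-2\rho,2\rho]^2.\tag{4}$$
For $j\le i$, let $\Delta_{ij}$ be the minor of $M$ with rows $1,\dots,j-1,i$ and columns $1,\dots,j$. Let $\Delta_{00}=1$. On the square in (4), the Cholesky factorization is $M=UU^T$, where $U$ is lower triangular and
$$U_{ij}=\Delta_{ij}\big/\sqrt{\Delta_{jj}\,\Delta_{j-1,j-1}},\qquad|U_{ij}|\le\sqrt{M_{ii}}\le C\sqrt B.$$

We look for a complex polydisc to which $U$ extends with a similar bound. Let $Q$ be the product of those $\Delta_{ij}$ that are not identically zero. Each factor has degree at most $15m$, so $\deg Q\le d:=15m^3$. Let $t_0$ maximize $|Q|$ on $[-\rho,\rho]^2$. Markov's inequality gives $|\partial^\alpha Q(t_0)|\le(d^2/\rho)^{|\alpha|}|Q(t_0)|$. So for $w\in\mathbb C^2$ with $|w|_\infty\le\rho/(4d^2)$,
$$|Q(t_0+w)-Q(t_0)|\le(e^{1/2}-1)\,|Q(t_0)|<|Q(t_0)|,$$
and no factor of $Q$ vanishes at $t_0+w$.

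Put $\sigma:=\rho/(120md^2)$, and let $|w|_\infty\le\sigma$. For each factor $\Delta$ of $Q$, the polynomial $\zeta\mapsto\Delta(t_0+\zeta w)$ has degree at most $15m$ and no root in $|\zeta|\le30m$. Factoring it gives
$$\frac12\le\Big(1-\frac1{30m}\Big)^{15m}\le\Big|\frac{\Delta(t_0+w)}{\Delta(t_0)}\Big|\le\Big(1+\frac1{30m}\Big)^{15m}\le2.$$
Therefore $U$ extends holomorphically to the polydisc of radius $\sigma$ about $t_0$, where $|U_{ij}|\le4|U_{ij}(t_0)|\le C\sqrt B$.

Let $W$ be the Taylor polynomial of $U$ of degree $15$ at $t_0$. We have $\delta/\sigma\le Cm^7\sqrt\delta$, so $\delta|z^i|_\infty\le\sigma/2$ if $c$ is small. By Cauchy's estimates, at the points $t_0+\delta z^i$ the entries of $W$ are at most $C\sqrt B$ in modulus, and those of $U-W$ are at most
$$C\sqrt B\,(\delta/\sigma)^{16}\le C\sqrt B\,m^{112}\delta^8.$$
With (4), this gives $\|A-WW^T\|\le CBm^{114}\delta^8\le Cc\,\delta^7$ at these points.

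For every $y\in\mathbb R^m$, the function $z\mapsto|W(t_0+\delta z)^Ty|^2$ is a sum of squares of polynomials of degree at most $15$. Hence $\sum_i\lambda_i(WW^T)(t_0+\delta z^i)\succeq0$, and (3) follows for small $c$. □

**Lemma 3.2.** *Let $A:[-1,1]^{35}\times[-37,37]^2\to\mathbb S^m$ be continuous, with $\|A\|\le B$. There is a $2\times35$ matrix $a$ with entries in $[-1,1]$ such that*
$$A_a(t):=2^{-35}\int_{[-1,1]^{35}}A(x,t+ax)\,dx$$
*is of class $C^{16}$ on $[-1,1]^2$, with all derivatives of order $0,\dots,16$ bounded in norm by $CB$. The constant $C$ is absolute.*

**Proof.** Multiply $A(x,t)$ by a continuous cutoff $\chi(t)\in[0,1]$, equal to $1$ on $[-36,36]^2$ and to $0$ outside $(-37,37)^2$. Extend the product by zero to $\mathbb R^{37}$. Then $A_a$ is unchanged on $[-1,1]^2$, and is continuous with compact support on $\mathbb R^2$. The Fourier transforms satisfy
$$\mathcal FA_a(\omega)=2^{-35}\,\mathcal FA(-a^T\omega,\omega),\qquad\|\mathcal FA_a(\omega)\|\le CB.$$
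Let the entries of $a$ be independent and uniform on $[-1,1]$. For $\omega\ne0$, the $35$ coordinates of $a^T\omega$ are independent, each with density at most $1/|\omega|$. By Plancherel's theorem,
$$\mathbb E\int_{\mathbb R^2}|\omega|^{35}\|\mathcal FA_a(\omega)\|^2d\omega\le\int_{\mathbb R^{37}}\|\mathcal FA\|^2\le CB^2.$$
Fix $a$ for which the integral on the left is at most $CB^2$. Since $\int_{|\omega|\ge1}|\omega|^{-3}d\omega<\infty$, the Cauchy–Schwarz inequality gives
$$\int_{\mathbb R^2}(1+|\omega|)^{16}\|\mathcal FA_a(\omega)\|\,d\omega\le CB.$$
Fourier inversion completes the proof. □

### 3.2. Shadows that contain V

**Theorem 3.3.** *Let $\Omega$ be a shadow of size $m\ge1$ with $\mathbf V\subset\Omega\subset\mathbf S$, and let $\eta\in(0,1)$.*

(a) *In both cases there are $Y^*\in\Omega$ and a witness $G$ with $\ell_G(Y^*)\ge1-\eta$.*

(b) *In Case II one can also require $\|G\|\le Cm^{690}$, where $C$ depends only on $\eta$.*

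**Proof.** Multiply the constant terms in the representation of $\Omega$ by $\mathrm{tr}\,Y$. This yields a linear subspace $E\subset\mathbb S^N\times\mathbb S^m$ such that
$$(Y,A)\in E,\quad A\succeq0,\quad\mathrm{tr}\,Y>0\quad\Longrightarrow\quad Y/\mathrm{tr}\,Y\in\Omega.\tag{5}$$
Moreover, every $\xi$ has a *lift*, that is, a matrix $A\succeq0$ with $(v(\xi)v(\xi)^T,A)\in E$.

Take $(\lambda_i,z^i)$ from Lemma 2.1 with $\kappa:=\eta/4$. Choose $b>0$, depending only on $\eta$, so that
$$0\le|v(\xi)|^2-1\le\kappa\Big/\sum_i|\lambda_i|\qquad\text{for }|\xi|_\infty\le b.\tag{6}$$
We use a parameter $\delta\in(0,1)$. In Case I it is chosen small at the end, and constants may depend on the representation of $\Omega$. In Case II we put $\delta:=c_0m^{-115}$ with $c_0>0$ small, and all constants depend only on $\eta$, not on $c_0$.

*Step 1: continuous lifts.* We find a closed cube $X\subset\{|\xi|_\infty\le b\}$ and a continuous map $(Y,A):X\to E$ with
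$$A(\xi)\succeq0,\qquad\|Y(\xi)-v(\xi)v(\xi)^T\|\le\delta^7.\tag{7}$$
In Case I, let $Y=vv^T$ and let $A(\xi)$ be the lift of least norm. This map is semi-algebraic, hence smooth on a dense open set [3]. Take for $X$ a small square in that set. These choices do not depend on $\delta$.

In Case II, let $X=[-b,b]^{37}$. Choose lifts at the points of a finite net of $X$, and interpolate the resulting pairs by a continuous partition of unity with small supports. Then (7) holds if the net is fine enough.

*Step 2: rescaling.* Restrict $E$ to the pairs whose second component has range in the sum of the ranges of the $A(\xi)$, $\xi\in X$. View these components as matrices of order $m'\le m$. Let $(\bar Y,\bar A)$ maximize $\det\bar A$ over the compact convex hull of the pairs $(Y(\xi),A(\xi))$. Then $\bar A\succ0$ and $\|\bar Y\|\le3$. After a congruence we may assume $\bar A=I$. These operations preserve (5) and (7).

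Differentiating $\det((1-\tau)I+\tau A(\xi))$ at $\tau=0$ gives $\mathrm{tr}\,A(\xi)\le m'$. Hence $\|A(\xi)\|\le m$ on $X$.

*Step 3: smooth lifts.* We define an affine map $\pi$ with values in $\mathbb R^2$ and, for $t\in[-1,1]^2$, a probability measure $\mu_t$ on $X\cap\pi^{-1}(t)$.

In Case I, $\pi$ maps $X$ onto $[-1,1]^2$ by a translation and a dilation, and $\mu_t$ is a point mass. In Case II, apply Lemma 3.2 to $(x,t)\mapsto A(\frac b{37}(x,t))$. Let $\mu_t$ be the law of $\frac b{37}(x,t+ax)$ for $x$ uniform on $[-1,1]^{35}$, and let $\pi(\xi',\xi''):=\frac{37}b(\xi''-a\xi')$.

In both cases
$$(\widetilde Y(t),\widetilde A(t)):=\int(Y,A)\,d\mu_t\in E,$$
and $\widetilde A$ satisfies the hypotheses of Lemma 3.1. In Case II it does so with $B=Cm$, so our $\delta$ is admissible when $c_0$ is small.

*Step 4: the point and its witness.* Let $t_0$ be given by Lemma 3.1, and put
$$Y^\circ:=\sum_i\lambda_i\widetilde Y(t_0+\delta z^i)+\delta^7\bar Y,\qquad A^\circ:=\sum_i\lambda_i\widetilde A(t_0+\delta z^i)+\delta^7I.$$
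Then $(Y^\circ,A^\circ)\in E$ and $A^\circ\succeq0$.

By (2), $P((\pi(\xi)-t_0)/\delta)$ is a sum of three squares of linear combinations of the entries of $v(\xi)$, with coefficients $O(\delta^{-3})$. In Case I this uses that $\pi$ acts on each coordinate separately. Hence
$$P\big((\pi(\xi)-t_0)/\delta\big)=v(\xi)^TGv(\xi),\qquad G\succeq0,\qquad\|G\|\le C\delta^{-6}.$$
Since $P\ge1$, $G$ is a witness. As $\pi=t$ on the support of $\mu_t$, (6) and (7) give
$$\langle G,Y^\circ\rangle=\Lambda(P)+O(\delta),\qquad Y^\circ_{00}=1+O(\delta),\qquad|\mathrm{tr}\,Y^\circ-1|\le\kappa+O(\delta).$$
For small $\delta$, (5) shows that $Y^*:=Y^\circ/\mathrm{tr}\,Y^\circ$ lies in $\Omega$, and
$$\ell_G(Y^*)\ge\frac{1-2\kappa}{1+2\kappa}\ge1-\eta.$$
In Case II, $c_0$ can be fixed in terms of $\eta$ alone, which gives $\|G\|\le Cm^{690}$. □

## 4. Lower bounds for uniform approximations of $\widehat f$

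We identify $\{Y\in\mathbb S^N:\mathrm{tr}\,Y=1\}$ with $\mathbb R^{n_0}$, where $n_0:=N(N+1)/2-1$, by dropping one diagonal entry. Both examples use the following reduction.

**Lemma 4.1.** *Suppose that $\mathbf K=\mathbf S\times[-1,1]^k$ and $\widehat f(\cdot,0)=0$ on $\mathbf V$. Let $\phi$ be SDr of size $m$, with $\sup_{\mathbf K}|\phi-\widehat f|<\varepsilon$. Then there is a shadow $\Omega$ of size $m+N+1$ with $\mathbf V\subset\Omega\subset\mathbf S$ and $\widehat f(\cdot,0)\le2\varepsilon$ on $\Omega$.*

**Proof.** Let $\Gamma$ be the shadow that defines $\phi$, and put
$$\Omega:=\{Y\in\mathbf S:\ ((Y,0),t)\in\Gamma\text{ for some }t\le\varepsilon\}.$$
Since $\phi(\cdot,0)<\varepsilon$ on $\mathbf V$, we have $\mathbf V\subset\Omega$. On $\Omega$ we have $\phi(\cdot,0)\le\varepsilon$, and so $\widehat f(\cdot,0)\le2\varepsilon$. □

### 4.1. A discontinuous envelope

In Case I we have $n_0=20$. Define a compact basic semi-algebraic subset of $\mathbb R^{21}$ and a quadratic polynomial by
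$$\mathbf D:=\{(Y,s):\ Y\in\mathbf R,\ \ s^2\le1,\ \ (1-s^2)\,h(Y)=0\ \ \forall h\in\mathcal H\},\qquad f(Y,s):=s^2.\tag{8}$$
Since $\mathbf R\times\{\pm1\}\subset\mathbf D$, the convex hull is the spectrahedron $\mathbf K=\mathbf S\times[-1,1]$. Clearly $0\le\widehat f\le1$ on $\mathbf K$, and $\widehat f(\cdot,0)=0$ on $\mathbf V$.

**Theorem 4.2.** *Let $\mathbf D$ and $f$ be as in (8), and let $\phi$ be SDr, of any size.*

(a) *$\sup_{\mathbf K}|\phi-\widehat f|\ge1/2$. The constant function $1/2$ attains this bound.*

(b) *If $\phi\le\widehat f$ on $\mathbf K$, then $\sup_{\mathbf K}(\widehat f-\phi)\ge1$. This applies to every $f_r$, for every description of $\mathbf D$.*

(c) *Both statements remain true with $\mathrm{int}\,\mathbf K$ in place of $\mathbf K$.*

**Proof.** (a) At each point of $\mathbf D$, either $s^2=1$ or $\theta(Y)=0$. By Lemma 2.3, $\ell_G(Y)\le s^2$ on $\mathbf D$ for every witness $G$. Hence $\ell_G\le\widehat f(\cdot,0)$ on $\mathbf S$. If $\sup_{\mathbf K}|\phi-\widehat f|<\varepsilon$, then Lemma 4.1 and Theorem 3.3(a) give $1-\eta\le2\varepsilon$ for every $\eta\in(0,1)$. So $\varepsilon\ge1/2$.

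(b) If the supremum is $\gamma<\infty$, apply (a) to $\phi+\gamma/2$.

(c) Suppose that $|\phi-\widehat f|\le\varepsilon$ on $\mathrm{int}\,\mathbf K$. Then $\phi$ is a proper convex function. Its closure $\mathrm{cl}\,\phi$ is SDr, because the closure of a shadow is a shadow [8]. At any point of $\mathbf K$, the values of $\mathrm{cl}\,\phi$ and $\widehat f$ are the limits of $\phi$ and $\widehat f$ along a segment from an interior point [19, Theorem 7.5]. Thus $|\mathrm{cl}\,\phi-\widehat f|\le\varepsilon$ on $\mathbf K$, and (a) gives $\varepsilon\ge1/2$. The one-sided statement follows as in (b). □

**Remark 4.3.** The envelope must be discontinuous, since it is not a uniform limit of polyhedral functions. The value $\widehat f(Y,0)$ is the least weight that a rank-one decomposition of $Y$ puts outside $\{\theta=0\}$. It is an analogue, for moment matrices, of the entanglement weight of Lewenstein and Sanpera [15].

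### 4.2. Continuous envelopes

Now take Case II, so that $n_0$ is an absolute constant, about $5\cdot10^7$. For $k\ge1$ and even $d\ge2$, let $\mathbf D_{k,d}\subset\mathbb R^{n_0+k}$ consist of the pairs $(Y,w)\in\mathbf R\times\mathbb R^k$ with
$$w_1^2\le1,\qquad\pm w_{j+1}\le w_j^d\quad(1\le j<k),\qquad\pm h(Y)\le w_k^d\quad(h\in\mathcal H).\tag{9}$$
Let $f(Y,w):=w_1^2$. Since $\mathbf R\times\{\pm1\}^k\subset\mathbf D_{k,d}$, the convex hull is $\mathbf K=\mathbf S\times[-1,1]^k$. Again $0\le\widehat f\le1$ on $\mathbf K$, and $\widehat f(\cdot,0)=0$ on $\mathbf V$.

**Theorem 4.4.** (a) *$\mathbf D_{k,d}$ is splitting-continuous.*

(b) *For each $\eta\in(0,1)$ there is a constant $C$, independent of $k$ and $d$, such that every SDr function $\phi$ of size $m\ge1$ satisfies*
$$\sup_{\mathbf K}|\phi-\widehat f|\ \ge\ \frac{1-\eta}2\,(Cm)^{-1380/d^k}.\tag{10}$$

**Proof.** (a) Let $\psi$ be continuous on $\mathbf D_{k,d}$. We show that $\widehat\psi$ is upper semicontinuous at each $x=(Y,w)\in\mathbf K$. Take a convex combination
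$$x=\sum_i\alpha_ix_i,\qquad x_i=(u_iu_i^T,w^i)\in\mathbf D_{k,d},\qquad\alpha_i>0,$$
with $\widehat\psi(x)=\sum_i\alpha_i\psi(x_i)$. Let $x'=(Y',w')\in\mathbf K$ tend to $x$.

We move the matrices by a device familiar from quantum ensembles; see e.g. [21]. Let $Z$ be the pseudo-inverse of $Y^{1/2}$ and put $u_i':=(Y')^{1/2}Zu_i$. As $u_i$ lies in the range of $Y$ and $ZYZ\preceq I$,
$$u_i'\to u_i,\qquad\sum_i\alpha_iu_i'u_i'^T\preceq Y'.$$
Put $\alpha_i':=\alpha_i|u_i'|^2$ and $Y_i':=u_i'u_i'^T/|u_i'|^2$. Define $\tilde w^i$ by keeping the signs of $w^i$, with zero counted as positive, and setting
$$|\tilde w^i_j|:=\max\big\{|w^i_j|,\ \theta(Y_i')^{d^{\,j-k-1}}\big\}.$$
Then $x_i':=(Y_i',\tilde w^i)\in\mathbf D_{k,d}$. Also $x_i'\to x_i$, because (9) implies $|w^i_j|\ge\theta(u_iu_i^T)^{d^{\,j-k-1}}$.

Fix $\tau\in(0,1)$ and put $\gamma:=1-(1-\tau)\sum_i\alpha_i'$, so that $\gamma\to\tau$. We claim that for $x'$ close to $x$,
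$$x'-(1-\tau)\sum_i\alpha_i'x_i'\in\gamma\,\mathbf K.$$
The matrix component is positive semidefinite with trace $\gamma$. For the other components we need, for each $j$ and each sign,
$$1\pm w_j'\ge(1-\tau)\sum_i\alpha_i'(1\pm\tilde w^i_j).$$
If $1\pm w_j>0$, this holds near $x$ by continuity. If $1\pm w_j=0$, then $\tilde w^i_j=w^i_j=\mp1$ for all $i$, and the right side vanishes. This proves the claim. Convexity now gives
$$\limsup_{x'\to x}\widehat\psi(x')\le(1-\tau)\widehat\psi(x)+\tau\max\psi,$$
and we let $\tau\to0$.

(b) By (9), $f\ge\theta(Y)^\beta$ on $\mathbf D_{k,d}$, where $\beta:=2/d^k$. Suppose that $\sup_{\mathbf K}|\phi-\widehat f|<\varepsilon$. Take $\Omega$ from Lemma 4.1, and then $Y^*$ and $G$ from Theorem 3.3(b). By Lemma 2.3 there is $C\ge1$, depending only on $\eta$, such that
$$Y\in\mathbf R,\quad\theta(Y)\le\theta_0:=(Cm)^{-690}\quad\Longrightarrow\quad\ell_G(Y)\le2\eta.$$
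The affine function $\theta_0^\beta\,(\ell_G(Y)-2\eta)$ is therefore a minorant of $f$ on $\mathbf D_{k,d}$. Indeed, it is nonpositive where $\theta(Y)\le\theta_0$, and elsewhere it is at most $\theta_0^\beta\le f$. Hence
$$2\varepsilon\ge\widehat f(Y^*,0)\ge(1-3\eta)\,\theta_0^\beta.$$
Replacing $\eta$ by $\eta/3$ gives (10). □

**Corollary 4.5.** (a) *Fix $\varepsilon\in(0,1/2)$. There is $c>0$ such that the following holds for all large $n$. For the set $\mathbf D_{n-n_0,2}\subset\mathbb R^n$, which is defined by $O(n)$ quadratic inequalities with bounded integer coefficients, every SDr function within $\varepsilon$ of $\widehat f$ on $\mathbf K$ has size at least $2^{c2^n}$. For this description, $\sup_{\mathbf K}(\widehat f-f_r)\le\varepsilon$ requires $r\ge2^{c2^n/n}$.*

(b) *For $\mathbf D_{1,d}$, which lies in the fixed space $\mathbb R^{n_0+1}$, uniform error $\varepsilon>0$ requires size at least $c\,(4\varepsilon)^{-d/1380}$, with $c>0$ absolute.*

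**Proof.** By (10), error $\varepsilon$ forces
$$Cm\ge\Big(\frac{1-\eta}{2\varepsilon}\Big)^{d^k/1380}.$$
For (a), choose $\eta<1-2\varepsilon$, and recall that $f_r$ has size at most $2^{O(n)}(r+1)^n$. For (b), choose $\eta=1/2$. □

We next check that doubly exponential size is also sufficient, with a larger top exponent.

**Proposition 4.6.** *Let $f$ and the polynomials defining $\mathbf D\subset[-1,1]^n$ have degree at most $d$, where $d\ge2$, and integer coefficients of bit size at most $\tau\ge1$. If $\widehat f$ is continuous on $\mathbf K$, then it is within $2^{1-\tau}$ on $\mathbf K$ of a maximum of $2^{\tau d^{O(n^4)}}$ affine functions.*

**Proof.** Put $\varepsilon:=2^{-\tau}$. Consider the numbers $R\ge1$ such that
$$\widehat f(x)\le\widehat f(x')+R|x-x'|^2+\varepsilon\qquad\forall x,x'\in\mathbf K.$$
By uniform continuity they form a nonempty closed half-line. The condition says that for all convex combinations of points of $\mathbf D$, representing $x$ and $x'$, there is another one representing $x$ whose value satisfies the inequality. By Carathéodory's theorem, this is a $\forall\exists$ formula with two blocks of $O(n^2)$ variables and degrees $O(d)$.

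Quantifier elimination [1, Theorem 14.16] describes the half-line by polynomials in $R$ with integer coefficients of bit size $\tau d^{O(n^4)}$. By Cauchy's root bound, it contains some $R\le2^{\tau d^{O(n^4)}}$.

The convex function $F(x):=\min_{x'\in\mathbf K}\{\widehat f(x')+R|x-x'|^2\}$ is within $\varepsilon$ of $\widehat f$ on $\mathbf K$. Its gradient has norm at most $4R\sqrt n$ on the cube. So the maximum of its tangent planes at a grid of mesh at most $\varepsilon/(8nR)$ is within $\varepsilon$ of $F$ there. □

## 5. The case of a convex domain

Discontinuity alone does not prevent uniform convergence. Consider the following form of Lasserre's bounded degree representation property [12]:
$$\text{for some }r_1,\text{ every affine function nonnegative on }\mathbf D\text{ belongs to }\mathcal T_{r_1}.\tag{11}$$
We combine it with the kernel method of Laurent and Slot [13].

**Theorem 5.1.** *Let $\mathbf D=\mathbf K$ be a convex compact basic semi-algebraic set satisfying (11). Let $f$ be a polynomial, and let $f_r$ be the Schmüdgen version (1). Then $\sup_{\mathbf K}(\widehat f-f_r)=O(r^{-2})$ as $r\to\infty$.*

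**Proof.** After scaling, $\mathbf D\subset[-1,1]^n$. Choose $B>0$ so that
$$F_a(x):=f(a)+\langle\nabla f(a),x-a\rangle+B|x-a|^2\ge f(x)\qquad\forall a,x\in[-1,1]^n.$$
Let $\ell$ be any affine minorant of $f$ on $\mathbf D$, and let $x_a$ minimize $F_a-\ell$ on $\mathbf D$. Then $F_a-\ell$ is the sum of $B|x-x_a|^2$ and its tangent plane at $x_a$. This tangent plane is nonnegative on $\mathbf D$, because $\mathbf D$ is convex. By (11), taking $r_1\ge1$, we get $F_a-\ell\in\mathcal T_{r_1}$.

Let $T_j$ be the Chebyshev polynomials. The Jackson kernel
$$J_k(a,x)=1+2\sum_{j=1}^k\gamma_{jk}T_j(a)T_j(x)$$
is nonnegative on $[-1,1]^2$, and $|1-\gamma_{jk}|\le\pi^2j^2/(k+2)^2$; see [13]. By the Markov–Lukács theorem, $J_k(a,x)=\sigma_0(x)+(1-x^2)\sigma_1(x)$ for each $a\in[-1,1]$, with $\sigma_0,\sigma_1$ s.o.s. of degree at most $k+1$. Since $1\pm x_i\in\mathcal T_{r_1}$ and $\mathcal T_r\mathcal T_{r'}\subset\mathcal T_{r+r'}$, we have
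$$\prod_iJ_k(a_i,x_i)\,\big(F_a(x)-\ell(x)\big)\in\mathcal T_{Ck},$$
with $C$ independent of $a$, $\ell$ and $k$.

Integrate in $a$ against the product Chebyshev probability measure. The result stays in the finite-dimensional convex cone $\mathcal T_{Ck}$. Expand $F_a(x)$ in Chebyshev polynomials of $a$ and use $F_x(x)=f(x)$. This gives
$$f-\ell+p_k\in\mathcal T_{Ck},$$
where $p_k$ does not depend on $\ell$, has bounded degree, and has coefficients $O(k^{-2})$.

Each polynomial $1\pm x^\alpha$ lies in some $\mathcal T_r$, by induction from
$$2(1\pm pq)=(1+p)(1\pm q)+(1-p)(1\mp q).$$
Hence $f-\ell+C'k^{-2}\in\mathcal T_{Ck}$ for all large $k$, where $C'$ and the threshold for $k$ do not depend on $\ell$. By (1), $f_r\ge\ell-C'k^{-2}$ for $r\ge Ck$. Taking the supremum over $\ell$ gives the result. □

**Example 5.2.** Let $q(y,s):=y^2(1+s^2)$ and
$$\mathbf D:=\{(x,y,s):\ q(y,s)\le x\le1,\ -\tfrac12\le s\le\tfrac12\},\qquad f:=-s^2.$$
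If $q_0$ is the tangent plane of $q$ at $(y_0,s_0)$ and $a:=y-y_0$, then
$$q-q_0=(ys-y_0s_0+s_0a)^2+a^2(1-s_0^2-2s_0s).$$
For $|s_0|\le\frac12$, the last factor is a positive combination of $\frac12\pm s$. So $\mathbf D$ is convex and $x-q_0\in\mathcal T_2$. By the Karush–Kuhn–Tucker conditions, every affine function nonnegative on $\mathbf D$ is a nonnegative combination of $1$, $1-x$, $\frac12\pm s$ and one function $x-q_0$. Thus (11) holds.

The same identity shows that $(y_0^2,y_0,0)$ is an exposed point for $0<y_0\le1$. Hence $\widehat f=0$ at these points, whereas $\widehat f(0,0,0)=-1/4$. As in Kruskal's example, $\widehat f$ is discontinuous. Nevertheless $f_r\to\widehat f$ uniformly on $\mathbf K$.
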